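\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathrm{Reg}}
\newcommand{\PFS}{\mathsf{PFS}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of the Regret Bound for Penalized Fast Search\\
with Strategic Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mohri and Mu\~noz Medina on the
strategic regret of penalized fast search in repeated posted-price
auctions. The algorithm, its penalty length and all constants are those
of the original statement. The penalty length is defined through a
minimization problem, which the original proof solves explicitly. We
bound the regret by the \emph{value} of that problem, so that it is
enough to evaluate the objective at one point. The proof is
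self-contained and uses little beyond a geometric series and
Bernoulli's inequality.
\end{abstract}

\section{Introduction}

A publisher selling advertising space often meets the same advertiser
many times, with no competing bidder. Each sale is then a
\emph{posted-price auction}: the seller names a price, and the buyer
takes it or leaves it. When prices are learned from past answers, the
buyer may refuse a profitable offer in order to obtain better ones
later.

Against a truthful buyer with a fixed valuation, the fast search
algorithm of \citet{KL} attains the optimal regret
$\Theta(\log\log T)$ over $T$ rounds. \citet{ARS} introduced the model
of a \emph{strategic buyer} who discounts her surplus by a factor
$\gamma$. They obtained regret $O(T_\gamma\sqrt T)$, where
$T_\gamma=1/(1-\gamma)$. \citet{MM} then made each rejection in fast
search last $r$ rounds. Their main theorem gives this \emph{penalized
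fast search} an explicit regret bound in
$O(T_{\gamma_0}\log T\log\log T)$, for a known upper bound $\gamma_0$ on
$\gamma$. Other algorithms have since achieved
$O(T_\gamma\log T_\gamma\log\log T)$ \citep{Da} and
$O(\log T+T_\gamma\log T_\gamma)$ \citep{HLNW}, and $O(T_\gamma)$ is
possible if menus replace posted prices \citep{Zuo}. These results do
not bound the regret of penalized fast search, and we know of no proof
of the theorem other than the original one.

That proof has two technical parts. The first derives a necessary
condition for a rejection from a recursion on the tree of prices, by
estimating the surplus in both subtrees of a node. A cleaner condition
was later given by \citet{Da,Db}. The second part locates the optimal
penalty length. It differentiates the objective, solves a quadratic
equation, and uses two monotonicity lemmas to bound the root from both
sides.

Our contribution is to remove the second part
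(Section~\ref{sec:analysis}). The revenue lost in penalty rounds and
the revenue lost to the buyer's lies both admit bounds proportional to
her valuation. When this common factor is kept, their sum is controlled
by the very objective that defines the penalty length, and the location
of the minimizer no longer matters. The other ingredients are known.
The phase count is that of \citet{KL}, and the split of the regret into
rejections and sales follows \citet{MM}. Our rejection condition is
essentially Proposition~1 of \citet{Db}, with the possible decrease of
the price bounded by the price itself. We prove it directly by the
usual estimate of a discounted tail \citep{ARS,HLNW}.

\section{Setup}
\label{sec:setup}

A buyer has a private valuation $v\in[0,1]$. In each round
$t=1,\dots,T$ the seller offers a price $p_t$, which the buyer accepts
($a_t=1$) or rejects ($a_t=0$). She knows the seller's algorithm
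$\mathcal A$ and maximizes her surplus
$\sum_{t=1}^T\gamma^{t-1}a_t(v-p_t)$, where $\gamma\in(0,1)$. The
seller's \emph{strategic regret} is
\[
\R(\mathcal A,v)=\sum_{t=1}^T(v-a_tp_t).
\]
We write $\log$ for the natural logarithm.

Penalized fast search, $\PFS_r$, has an integer parameter $r\ge1$. It
maintains an interval $[a,b]$ and a step $\epsilon$, initially $[0,1]$
and $1/2$.
\begin{itemize}
\item While $b-a\ge1/T$, it runs a \emph{search phase}. The prices
$a+\epsilon,a+2\epsilon,\dots$ are offered in turn until one of them,
$p$, is rejected. This rejection occupies $r$ rounds. Then $[a,b]$
becomes $[p-\epsilon,p]$ and $\epsilon$ becomes $\epsilon^2$.
\item Once $b-a<1/T$, the \emph{final phase} offers $a$ in every
remaining round.
\end{itemize}
To keep prices inside $[a,b]$, one may also end a search phase when its
next price would be $b$, and update with $p=b$. Our proof applies with
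or without this rule. In both cases, $a$ is $0$ or an accepted price,
$b$ is $1$ or a price rejected in a search phase, and prices never fall
below one already accepted.

As in the analysis of \citet{MM}, no sale occurs during the $r$ rounds
of a rejection, and an indifferent buyer accepts. The Appendix
discusses variants of these two conventions.

\section{A short regret analysis}
\label{sec:analysis}

All that we need to know about the buyer follows from her option to
stop buying.

\begin{lemma}
\label{lem:buyer}
Every accepted price is at most $v$. Every price $p$ rejected in a
search phase satisfies $v-p\le v\gamma^rT_\gamma$.
\end{lemma}

\begin{proof}
Count surplus from the current round on, giving that round weight $1$.
Accepting a price above $v$ yields negative surplus, since no later
price is lower, whereas never buying again yields $0$. Rejecting $p$ in
a search phase yields at most
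$\sum_{j\ge r}\gamma^jv=v\gamma^rT_\gamma$, whereas accepting $p$ and
never buying again yields $v-p$.
\end{proof}

\begin{proposition}
\label{prop:regret}
Let $T\ge2$ and $K=\log_2\log_2T+2$. Then
\[
\R(\PFS_r,v)\le v\,\big(Kr+\gamma^rT_\gamma T\big)+K+1 .
\]
\end{proposition}

\begin{proof}
For $k\ge2$, the $k$-th search phase has $b-a=2^{-2^{k-2}}\ge1/T$, so
there are at most $K$ search phases. In the final phase the price is
fixed at $a$, and $a\le v$ by Lemma~\ref{lem:buyer}, so the buyer always
accepts. Rounds without a sale therefore cost at most $vKr$.

A sale at price $p$ costs $(v-b)+(b-p)$, where $[a,b]$ is the current
interval. Since $b$ is $1$ or a rejected price, Lemma~\ref{lem:buyer}
bounds the sum of the terms $v-b$ by $v\gamma^rT_\gamma T$. In a search
phase, the positive terms $b-p$ are among
$\epsilon,2\epsilon,\dots,b-a-\epsilon$, each occurring at most once.
Their sum is at most $(b-a)^2/(2\epsilon)$, which is $1$ in the first
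phase and $1/2$ afterwards. In the final phase, the terms $b-p$ sum to
at most $T(b-a)<1$.
\end{proof}

We can now prove the theorem in its original form.

\begin{theorem}[{\citealp[Theorem 1]{MM}}]
\label{th:main}
Let $1/2<\gamma<\gamma_0<1$ and $T>4$. Let $r^*=\lceil\rho\rceil$, where
$\rho$ minimizes
\[
f(x)=x+\frac{\gamma_0^{x}\,T}{(1-\gamma_0)(1-\gamma_0^{x})}
\]
over the reals $x\ge1$. Then, with $c=4\log2$, for every $v\in[0,1]$,
\[
\R(\PFS_{r^*},v)\le
\big(2v\gamma_0T_{\gamma_0}\log(cT)+1+v\big)(\log_2\log_2T+1)
+4T_{\gamma_0}.
\]
\end{theorem}

\begin{proof}
Put $M=K-1=\log_2\log_2T+1$ and $G=\gamma_0T_{\gamma_0}$. We have $M>2$,
$c>e$ and $2<T_{\gamma_0}<2G$, so the claimed bound is at least
$2(3v+1)+8\ge16v$. The regret never exceeds $Tv$, and we may therefore
assume $T\ge16$. Then $M\ge3$ and $K\le\frac43M\le2M\log2$.

Since $r^*\le\rho+1$ and
$\gamma^{r^*}T_\gamma T\le f(\rho)-\rho\le K(f(\rho)-\rho)$,
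Proposition~\ref{prop:regret} gives
\begin{equation}
\label{eq:value}
\R(\PFS_{r^*},v)\le vKf(\rho)+(1+v)K+1\le vKf(\rho)+(1+v)M+3 .
\end{equation}
We compare $\rho$ with $s=G\log_2T\ge1$. By Bernoulli's inequality,
$\gamma_0^{-G}=(1+1/G)^G\ge2$, so $\gamma_0^s\le1/T$. Hence
\begin{align*}
Kf(\rho)\le Kf(s)
&\le KG\log_2T+\frac{KT}{T-1}\,T_{\gamma_0}\\
&\le 2MG\log T+(M+2)\,T_{\gamma_0}
 &&\text{($K\le2M\log2$ and $K\le T-1$)}\\
&\le 2MG\log(cT)+2T_{\gamma_0}
 &&\text{($T_{\gamma_0}\le2G\le2G\log c$).}
\end{align*}
Substituting this in \eqref{eq:value} and using
$2vT_{\gamma_0}+3\le4T_{\gamma_0}$ proves the theorem.
\end{proof}

The comparison with $s$ works because of the factor $v$ in front of
$\gamma^rT_\gamma T$. The corresponding term in Proposition~4 of
\citet{MM} has no such factor. For small $v$ it cannot be charged to the
leading term of the theorem, so that proof needs a lower bound on $r^*$
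as well as an upper bound.

Our argument has two further consequences. First, it uses the
minimality of $\rho$ only through $f(\rho)\le f(s)$, so the explicit
choice $r=\lceil\gamma_0T_{\gamma_0}\log_2T\rceil$ has the same
guarantee. Second, it yields the factor $\log_2\log_2T+1$ of the
statement, whereas the original calculation ends with
$\lceil\log_2\log_2T\rceil+1$.

\section{Conclusion}

The regret bound for penalized fast search follows from the buyer's
option to stop buying, the phase count of fast search, and one
evaluation of the objective that defines the penalty. Neither a
recursion on the tree of prices nor a formula for the optimal penalty
is needed, and nothing is lost in the constants.

\section*{Appendix}

The proof above does not depend on the following remarks. Each relaxes
one of the conventions of Section~\ref{sec:setup}.

\paragraph{Late acceptance.}
In the formalization of \citet[Definition~5]{Db}, the buyer may accept
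a price during its repetitions, and the search then continues as if she
had accepted at once. Her optimal surplus from any round on is
nonnegative, so making the same decisions without the delay does not
reduce it. Since she accepts when indifferent, she either accepts at
once or rejects all $r$ times. This is the play analyzed above.

\paragraph{Arbitrary tie-breaking.}
In the model of Section~\ref{sec:setup}, ties matter to the proof only
if $a=v$ in the final phase. If $v=0$, rejections cost nothing.
Otherwise the price $v$ was accepted at some round $t$ of a search
phase, and the buyer earns no surplus from $t$ on. If $t+r\le T$, she
could have earned a positive surplus by rejecting and then buying at the
next, lower, price. Thus fewer than $r$ rounds follow $t$. The phase
containing $t$ has no rejection before $t$, so there are still at most
$Kr$ rounds without a sale. Proposition~\ref{prop:regret} and
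Theorem~\ref{th:main} therefore hold for every optimal strategy of the
buyer.

\end{document}
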